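# A short proof of sharp adaptation in sup-norm over finite families of d-dimensional Hölder classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider sup-norm estimation in Gaussian white noise over a finite family of anisotropic Hölder classes with known radii, exponents in $(0,1]^d$ and distinct effective smoothnesses. For coordinatewise ordered exponents, Bertin (2005) identified the exact adaptive constants. We give a short, self-contained proof of this theorem, in which the upper bound follows from one moment estimate and one pathwise inequality. The thresholds of the Lepski rule are enlarged by a factor $1+o(1)$, and we show by an example that the statement is false without this correction. The same two lemmas also give the exact constants when the exponents are not ordered.

**Key Words:** anisotropic Hölder class, exact adaptive constant, Lepski method, uniform norm, white noise model.

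## 1 Introduction

In sup-norm estimation, not knowing the smoothness of a function changes the constant in the minimax risk but not its rate. We study this constant in the model

$$dY_t=f(t)\,dt+\varepsilon\,dW_t,\qquad t\in\mathbb R^d,\qquad \varepsilon=\sigma/\sqrt n,\tag{1}$$

where $dW$ is Gaussian white noise and $\sigma>0$ is known. Fix a known $L\in(0,\infty)^d$. For $\beta\in(0,1]^d$, put

$$\omega_\beta(x)=\sum_{i=1}^dL_i|x_i|^{\beta_i},\qquad \Sigma_\beta=\{f:\ |f(x)-f(y)|\le\omega_\beta(x-y)\text{ for all }x,y\in\mathbb R^d\},$$

$$\bar\beta=\Big(\sum_{i=1}^d1/\beta_i\Big)^{-1},\qquad r_\beta=\frac{\bar\beta}{2\bar\beta+1},\qquad \psi_\beta=C_\beta\Big(\frac{\log n}{n}\Big)^{r_\beta}.$$

The unknown $\beta$ lies in a known finite set $B$. Given $p>0$, the risks of an estimator $T$ are

$$R_{n,\beta}(T)=\sup_{f\in\Sigma_\beta}\mathbb E_f\Big(\frac{\|T-f\|_\infty}{\psi_\beta}\Big)^p,\qquad R_n(T)=\max_{\beta\in B}R_{n,\beta}(T),\tag{2}$$

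where $\|\cdot\|_\infty$ is the sup-norm on $[0,1]^d$. One seeks constants $C_\beta$ and an estimator $\tilde f$ for which

$$\lim_{n\to\infty}\inf_TR_n(T)=\lim_{n\to\infty}R_n(\tilde f)=1.\tag{3}$$

For a single class, the constant is due to Korostelev (1993) and Donoho (1994) when $d=1$, and to Bertin (2004) in the anisotropic case. The adaptive problem was solved for $d=1$ by Lepski (1992), and for Sobolev classes by Tsybakov (1998). The main theorem of Bertin (2005), Theorem 2 there, asserts (3) for the Lepski estimator when $B$ is coordinatewise ordered. We know of no other proof of it. Its lower bound invokes the theorem of Bertin (2004) and a general inequality of Tsybakov (1998). Its upper bound imports a tail inequality for Gaussian fields and non-adaptive risk bounds, and then estimates the contribution of each possible selection error.

The proof below uses none of these results. A single moment of the noise, of order $\log n$, shows that its excess over the threshold is negligible for all the classes at once. A pathwise inequality then bounds the loss in terms of this excess, so no probability of a selection error has to be estimated. The complete proof consists of Sections 4 and 5 and the proofs of Lemmas 1 and 2.

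The theorem needs one correction. With the thresholds exactly as defined in Bertin (2005), the normalized risk can tend to infinity (Proposition 1). We therefore enlarge them by a factor $1+o(1)$. The classes, loss, kernels, bandwidths and constants are unchanged.

For unordered $B$, Bertin (2005) gives upper and lower bounds that do not match. Theorem 3, which is not needed for the main theorem, determines the constants in this case.

## 2 Main results

### 2.1 The set B

Throughout, $B\subset(0,1]^d$ is finite and independent of $n$, and the numbers $\bar\beta$, $\beta\in B$, are distinct. We write $\gamma<\beta$ when $\bar\gamma<\bar\beta$. The largest element is $\beta_{\max}$, and $r_{\max}$, $\psi_{\max}$ refer to it. The ordering condition, assumed only where stated, is

**(P)** If $\gamma,\beta\in B$ and $\gamma<\beta$, then $\gamma_i<\beta_i$ for every $i$.

### 2.2 A family of estimators

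Bertin's constants are

$$C_\beta=C_0(\beta)\,c_1(\beta)^{r_\beta},\qquad c_1(\beta)=1+\frac{p(\bar\beta_{\max}-\bar\beta)}{2\bar\beta_{\max}+1},\tag{4}$$

where

$$C_0(\beta)=\Big(\frac{\sigma^2(\bar\beta+1)}{\alpha(\beta)\bar\beta^3}\prod_iL_i^{1/\beta_i}\Big)^{r_\beta},\qquad \alpha(\beta)=\frac{2^d\prod_i\Gamma(1/\beta_i)}{\Gamma(1/\bar\beta)\prod_i\beta_i}.$$

Define

$$g_\beta=(\psi_\beta-\omega_\beta)_+,\qquad K_\beta=\frac{g_\beta}{\|g_\beta\|_1},\qquad \hat f_\beta(x)=\int K_\beta(x-t)\,dY_t,\qquad \eta_\beta=2r_\beta\psi_\beta.$$

The last two are the estimator $\hat f_{\beta,1}$ and the threshold $\eta_1(\beta)$ of Bertin (2005). We write $\hat f_\beta=K_\beta*f+Z_\beta$, where $Z_\beta$ is a centred stationary Gaussian field that does not depend on $f$.

Since $\omega_\beta$ is subadditive, $g_\beta\in\Sigma_\beta$. Its support lies in $\prod_i[-h_i,h_i]$, where $h_i=h_i(\beta)=(\psi_\beta/L_i)^{1/\beta_i}$.

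### 2.3 A lower bound

**Theorem 1.** *For every $B$ as in Section 2.1 and every $p>0$:*

*(i) $\liminf_n\inf_TR_n(T)\ge1$.*

*(ii) If $\limsup_nR_n(T_n)<\infty$, then $\liminf_nR_{n,\beta}(T_n)\ge1$ for each $\beta\in B$.*

Only (i) is needed for (3). Part (ii) shows that no constant $C_\beta$ can be lowered, even by raising the others.

### 2.4 Exact asymptotics under Condition (P)

Let $\delta=(\log\log n)^2/\log n$, and take any non-random thresholds such that, for large $n$,

$$\tau_\gamma\ge(1+\delta)\eta_\gamma,\qquad\text{and}\qquad \tau_\gamma/\eta_\gamma\to1.\tag{5}$$

The Lepski estimator is $\tilde f=\hat f_{\hat\beta}$, where

$$\hat\beta=\max\{\beta\in B:\ \|\hat f_\beta-\hat f_\gamma\|_\infty\le\tau_\gamma\text{ for all }\gamma\in B,\ \gamma<\beta\}.\tag{6}$$

**Theorem 2.** *Assume (P) and (5). For every $d\ge1$ and $p>0$, the estimator $\tilde f$ satisfies (3) with the constants (4).*

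**Proposition 1.** *Let $d=3$, $p=2$ and $B=\{(\frac12,\frac12,\frac12),(1,1,1)\}$, so that (P) holds. If (6) is used with $\tau_\gamma=\eta_\gamma$, then $R_n(\tilde f)\to\infty$.*

### 2.5 Exact asymptotics without Condition (P)

For $\gamma<\beta$ let $J(\gamma,\beta)=\{i:\beta_i\le\gamma_i\}$, and let $J(\gamma,\gamma)=\emptyset$. Put

$$C^*_\gamma=C_0(\gamma)\max_{\beta\in B,\ \beta\ge\gamma}\bigg[\Big(1+\frac{p(\bar\beta-\bar\gamma)}{2\bar\beta+1}\Big)\prod_{i\in J(\gamma,\beta)}2^{1/\gamma_i}\bigg]^{r_\gamma}.$$

Under (P), $C^*_\gamma=C_\gamma$.

**Theorem 3.** *Let $B$ be as in Section 2.1, let $p>0$, and normalize the risks (2) with $C^*_\beta$ in place of $C_\beta$. Then both parts of Theorem 1 remain true, and some estimator satisfies (3).*

### 2.6 Some remarks

1. Condition (5) covers the thresholds $\eta_\gamma\big(1+1/(c_1(\gamma)\log\log n)\big)^{1/2}$, which Remark 3 of Bertin (2005) suggests for growing sets $B$. The failure at $\tau_\gamma=\eta_\gamma$ comes from the tail bound in Proposition 2 of that paper, which omits a power of the level; see (14) below. Such powers are familiar from Pickands (1969). We do not determine for which special $(d,p,B)$ the choice $\tau_\gamma=\eta_\gamma$ works.

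2. We always have $C_\gamma\le C_\gamma^*<2^{1/(2\bar\gamma+1)}C_\gamma$. For comparison with Theorem 4 of Bertin (2005), the factor $M_3(\gamma)$ there should read $2^{1/(2\bar\gamma+1)}$. An exponent of $2$ has the wrong sign in the proof of Lemma 2 of that paper, which affects $M_2$ as well.

3. Several ingredients are borrowed. The use of one function as both kernel and least favourable perturbation, and the random signs in Section 4, go back to Korostelev (1993) and Donoho (1994). The alternatives in Theorem 1(ii) are those of Tsybakov (1998) and Bertin (2005); we treat them by the standard truncated second moment method. Evaluating the bias at a non-random maximizer is taken from Bertin's proof. The chaining in Lemma 2 is Kolmogorov's, and positive-part remainders are usual in oracle inequalities such as that of Lepski (2013). In Theorem 3, working with pairs of classes is in the spirit of Cai and Low (2005), and the infimum formulas are those of McShane (1934).

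## 3 Some preliminary results

From now on $n$ is large. The letters $c,D$ denote positive constants that may change from line to line. These constants, the $O$ and $o$ terms, and the meaning of "large" never depend on $f$ or on the data. We write $\xi$ for a standard normal variable and $\Phi$ for its distribution function. Set

$$a_\beta=\frac{c_1(\beta)}{2\bar\beta+1}=\frac1{2\bar\beta+1}+p(r_{\max}-r_\beta),\qquad q_\beta=2a_\beta\log n,\qquad H_\beta=\prod_ih_i(\beta).$$

Since $H_\beta\asymp(\log n/n)^{1/(2\bar\beta+1)}$, we have

$$H_\beta^{-1}(\psi_\beta/\psi_{\max})^p\asymp(n/\log n)^{a_\beta}.\tag{7}$$

Note also that $\psi_\beta=O(n^{-c}\psi_\gamma)$ for $\gamma<\beta$, and that $n^{-c}=o(\delta)$.

**Lemma 1.** *For $\beta\in B$,*

$$\|g_\beta\|_2^2=\varepsilon^2q_\beta,\qquad \operatorname{Var}Z_\beta(x)=\eta_\beta^2/q_\beta,\qquad \int K_\beta\,\omega_\beta=\psi_\beta-\eta_\beta.$$

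*In particular, $|K_\beta*f-f|\le\psi_\beta-\eta_\beta$ on $\mathbb R^d$ for $f\in\Sigma_\beta$.*

Let $\|\cdot\|_Q$ be the sup-norm on $Q=[-1,2]^d$. The larger cube matters only for Theorem 3.

**Lemma 2.** *For $\beta\in B$, the excess $X_\beta=\big(\|Z_\beta\|_Q-(1+\delta/2)\eta_\beta\big)_+$ satisfies*

$$\mathbb E(X_\beta\log n)^p=o(\psi_{\max}^p).$$

Neither lemma uses (P). They are proved in Section 7.

## 4 Proof of Theorem 1

Fix $\beta\in B$, drop it from the subscripts, and fix $s\in(1/2,1)$. Let $A=2^{1+1/\min_i\beta_i}$. Let $x^1,\dots,x^M$ be the points of the lattice $\prod_i(Ah_i\mathbb Z)$ in $[0,1]^d$, so that $M\asymp1/H$. Put

$$g_j=g(\cdot-x^j),\qquad f_\theta=s\sum_j\theta_jg_j,\qquad\theta\in\{-1,0,1\}^M.$$

If $x$ and $y$ lie in the supports of two different $g_j$, then $|x_i-y_i|\ge Ah_i/2$ for some $i$, and so $\omega(x-y)\ge2\psi$. Otherwise $f_\theta(x)-f_\theta(y)$ involves at most one $g_j$. Hence $f_\theta\in\Sigma_\beta$.

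Let $\mu=s\sqrt q$, so that $e^{\mu^2/2}=n^{s^2a}$. By Lemma 1, under $f_\theta$ the variables $y_j=\int g_j\,dY/(\varepsilon\|g\|_2)$ are independent $\mathcal N(\mu\theta_j,1)$, and

$$d\mathbb P_{f_\theta}/d\mathbb P_0=\prod_j\exp(\mu\theta_jy_j-\mu^2\theta_j^2/2).$$

**• Proof of (i).** Take $\beta=\beta_{\max}$, so that $M=n^{a+o(1)}$ by (7). Let $\theta$ be uniform on $\{-1,1\}^M$. The probability of recovering $\theta$ exactly is largest for the maximum likelihood rule $(\operatorname{sign}y_j)_j$, for which it equals

$$\Phi(\mu)^M\le\exp\{-M(1-\Phi(\mu))\}=\exp\{-n^{(1-s^2)a+o(1)}\}\to0.$$

If $\|T-f_\theta\|_\infty<s\psi$, the signs of the $T(x^j)$ recover $\theta$. Thus $\inf_TR_{n,\beta}(T)\ge s^p(1-o(1))$. Let $s\to1$.

**• Proof of (ii).** It remains to treat $\beta<\beta_{\max}$. Let $E=\{\|T_n\|_\infty>(1-s)\psi\}$. Since $0\in\Sigma_{\beta_{\max}}$, Markov's inequality gives $\mathbb P_0(E)\le D(\psi_{\max}/\psi)^p$. Hence $\mathbb P_0(E)\to0$ and, by (7), $\mathbb P_0(E)/M\le n^{-a+o(1)}$.

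Under $\mathbb P_0$, the truncated likelihood ratios $\Lambda_j=e^{\mu y_j-\mu^2/2}I_{\{y_j\le\mu+\sqrt\mu\}}$ are independent, have mean at most $1$, and are bounded by $n^{s^2a+o(1)}$. Their average therefore has second moment at most $1+n^{s^2a+o(1)}/M$. By the Cauchy–Schwarz inequality,

$$\frac1M\sum_j\mathbb P_{sg_j}(E)\le1-\Phi(\sqrt\mu)+\Big[\mathbb P_0(E)\big(1+n^{s^2a+o(1)}/M\big)\Big]^{1/2}\to0.$$

Outside $E$ we have $\|T_n-sg_j\|_\infty\ge(2s-1)\psi$. So $\liminf_nR_{n,\beta}(T_n)\ge(2s-1)^p$. Let $s\to1$. ∎

## 5 Proof of Theorem 2

Fix $\beta\in B$ and $f\in\Sigma_\beta$. Write

$$b_\gamma=K_\gamma*f-f,\qquad e_\gamma=\|\hat f_\gamma-f\|_\infty,\qquad X=\max_{\gamma\in B}X_\gamma.$$

Let $x_\gamma$ be a non-random maximizer of $|b_\gamma|$ on $[0,1]^d$, and put $V=\sum_{\gamma>\beta}|Z_\beta(x_\gamma)|$. We claim that, for every realization,

$$\|\tilde f-f\|_\infty\le(1+o(1))\psi_\beta+V+DX\log n.\tag{8}$$

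This proves the theorem. Indeed, $\mathbb EV^p\le D\psi_\beta^p(\log n)^{-p/2}$ by Lemma 1, and $\mathbb E(X\log n)^p=o(\psi_\beta^p)$ by Lemma 2. For $x,y\ge0$ and $s>0$ we have $(x+y)^p\le(1+s)^px^p+(1+1/s)^py^p$. Hence $\limsup_nR_{n,\beta}(\tilde f)\le1$ for each $\beta$, and Theorem 1(i) gives (3).

**• The case $\hat\beta=\beta$.** Lemma 1 and the definition of $X$ give

$$e_\beta\le(1+\delta)\psi_\beta+X.\tag{9}$$

**• The case $\hat\beta=\gamma>\beta$.** Evaluate the identity $b_\gamma=(\hat f_\gamma-\hat f_\beta)+b_\beta+Z_\beta-Z_\gamma$ at $x_\gamma$. By (6) and Lemma 1,

$$e_\gamma\le|b_\gamma(x_\gamma)|+\|Z_\gamma\|_\infty\le\tau_\beta+(\psi_\beta-\eta_\beta)+V+2\|Z_\gamma\|_\infty.$$

Since $\tau_\beta-\eta_\beta=o(\psi_\beta)$ and $\|Z_\gamma\|_\infty\le2\psi_\gamma+X=o(\psi_\beta)+X$, we obtain (8).

**• The case $\hat\beta<\beta$.** For $\lambda<\beta$, Condition (P) gives

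$$\|b_\lambda\|_\infty\le\sum_iL_i(\psi_\lambda/L_i)^{\beta_i/\lambda_i}=O(n^{-c}\psi_\lambda),$$

so that $e_\lambda\le(1+\delta/2+O(n^{-c}))\eta_\lambda+X$. Together with (9), this shows that $e_\lambda\le2\psi_\lambda+X$ for all $\lambda\le\beta$.

The successor $\gamma\le\beta$ of $\hat\beta$ in $B$ fails the test in (6). So for some $\lambda\le\hat\beta$,

$$(1+\delta)\eta_\lambda\le\tau_\lambda<e_\lambda+e_\gamma\le(1+\delta/2+O(n^{-c}))\eta_\lambda+2X.$$

This forces $\delta\eta_\lambda\le8X$. Therefore $e_{\hat\beta}\le2\psi_\lambda+X\le DX/\delta\le DX\log n$, which proves (8). ∎

## 6 Proof of Theorem 3

For $\gamma\le\beta$, the subscript $\gamma\beta$ denotes the object with subscript $\gamma$, computed with $\beta_{\max}$ replaced by $\beta$ and with $L_i$ replaced by $2L_i$ for $i\in J=J(\gamma,\beta)$. The normalization in Theorem 3 is then $\psi_\gamma^*=\max_{\beta\ge\gamma}\psi_{\gamma\beta}$. Relation (7) and both lemmas apply to these objects. In particular,

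$$\mathbb EX_{\gamma\beta}^p=o(\psi_\beta^p).\tag{10}$$

**• Lower bound.** The proof of Theorem 1(i) gives the lower bound $\psi_{\gamma\gamma}$ on $\Sigma_\gamma$. Taking $\gamma=\beta_{\max}$ proves (i).

For $\gamma<\beta$, construct the lattice and the functions $g_j$ of Section 4 from $g_{\gamma\beta}$, and set

$$f_0(x)=\sum_{i\in J}L_i\operatorname{dist}(x_i,Ah_i\mathbb Z)^{\gamma_i}.$$

The increments of the $i$th term are at most $L_i\min(|x_i-y_i|,1)^{\gamma_i}$. Since $\beta_i\le\gamma_i$ on $J$, we get $f_0\in\Sigma_\gamma\cap\Sigma_\beta$. Moreover,

$$f_0+g_j=\max\{f_0,\ \psi_{\gamma\beta}-\omega_\gamma(\cdot-x^j)\}.$$

Indeed, on the cell where $|x_i-x_i^j|\le Ah_i/2$ for all $i$, we have $f_0=(\omega_{\gamma\beta}-\omega_\gamma)(\cdot-x^j)$. Outside it, $\omega_\gamma(\cdot-x^j)\ge\frac12\omega_{\gamma\beta}(\cdot-x^j)\ge\psi_{\gamma\beta}$, and both sides equal $f_0$.

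Thus $f_0+g_j\in\Sigma_\gamma$, and $f_0+sg_j\in\Sigma_\gamma$ by convexity. The proof of Theorem 1(ii) now applies to $T_n-f_0$ and $dY_t-f_0(t)\,dt$, with $\beta$ in place of $\beta_{\max}$. It gives the lower bound $\psi_{\gamma\beta}$ on $\Sigma_\gamma$. Maximizing over $\beta$ proves (ii).

**• Upper bound.** We attach a random radius to each candidate function, show that the resulting balls meet pairwise, and take a common point.

Let $\pi$ be the coordinatewise projection onto $Q$. For $u\in\Sigma_\gamma$ and $\beta>\gamma$, define the non-random function

$$u_\beta(x)=\inf_{z\in\mathbb R^d}\{(K_{\beta\beta}*u)(\pi z)+\omega_\beta(x-z)\}.$$

It is an infimum of members of $\Sigma_\beta$. After the substitution $z=x+y$, it is also an infimum of members of $\Sigma_\gamma$. So $u_\beta\in\Sigma_\beta\cap\Sigma_\gamma$. If $K_{\beta\beta}*u$ is replaced by $v\in\Sigma_\beta$, the formula returns $v$ on $Q$. Hence

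$$\|u_\beta-v\|_Q\le\|K_{\beta\beta}*u-v\|_Q\qquad(v\in\Sigma_\beta).\tag{11}$$

Let $x_{u,\beta}$ be a non-random maximizer of $|u-u_\beta|$ on $[0,1]^d$. For $\lambda\le\beta$, define the observable quantities

$$Z^u_{\lambda\beta}=\hat f_{\lambda\beta}-K_{\lambda\beta}*u,\qquad X^u_{\lambda\beta}=\big(\|Z^u_{\lambda\beta}\|_Q-(1+\delta/2)\eta_{\lambda\beta}\big)_+.$$

The radius attached to $u\in\Sigma_\gamma$ is

$$\rho_\gamma(u)=(1+\delta)\psi^*_\gamma+\sum_{\beta>\gamma}|Z^u_{\gamma\beta}(x_{u,\beta})|+2\sum_{\beta\ge\gamma}\ \sum_{\lambda\le\beta}X^u_{\lambda\beta}.$$

We claim that

$$\|u-v\|_\infty\le\rho_\gamma(u)+\rho_\beta(v)\qquad(u\in\Sigma_\gamma,\ v\in\Sigma_\beta).\tag{12}$$

For $\gamma=\beta$, Lemma 1 bounds the left side by $2(\psi_{\beta\beta}-\eta_{\beta\beta})+\|Z^u_{\beta\beta}\|_Q+\|Z^v_{\beta\beta}\|_Q$, and (12) follows.

Now let $\gamma<\beta$. By (11) and Lemma 1,

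$$\Delta:=\|u_\beta-v\|_Q\le\psi_{\beta\beta}-\eta_{\beta\beta}+\|Z^u_{\beta\beta}\|_Q+\|Z^v_{\beta\beta}\|_Q\le3\psi_{\beta\beta}+X^u_{\beta\beta}+X^v_{\beta\beta}.$$

Put $w=u-u_\beta$. Use $u_\beta\in\Sigma_\gamma$ for the coordinates in $J$, and $u_\beta\in\Sigma_\beta$ for the others. For $y$ in the support of $K_{\gamma\beta}$, this gives

$$|w(x-y)-w(x)|\le\omega_{\gamma\beta}(y)+\sum_{i\notin J}L_i|y_i|^{\beta_i}\le\omega_{\gamma\beta}(y)+O(n^{-c}\psi_\gamma).$$

By Lemma 1, $|w-K_{\gamma\beta}*w|\le\psi_{\gamma\beta}-\eta_{\gamma\beta}+O(n^{-c}\psi_\gamma)$. Also,

$$K_{\gamma\beta}*w=Z^v_{\gamma\beta}-Z^u_{\gamma\beta}+K_{\gamma\beta}*(v-u_\beta).$$

Evaluating at $x_{u,\beta}$ yields

$$\|u-v\|_\infty\le|w(x_{u,\beta})|+\Delta\le(1+\delta/2+O(n^{-c}))\psi_{\gamma\beta}+X^v_{\gamma\beta}+|Z^u_{\gamma\beta}(x_{u,\beta})|+2\Delta.$$

Since $\psi_{\beta\beta}=O(n^{-c}\psi_{\gamma\beta})$, this proves (12).

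Choose countable sets $\mathcal D_\gamma\subset\Sigma_\gamma$ that are dense for the sup-norm on $[-2,3]^d$. Define the measurable estimator

$$T^*(x)=\inf\{u(x)+\rho_\gamma(u):\ \gamma\in B,\ u\in\mathcal D_\gamma\},\qquad x\in[0,1]^d.$$

For $u\in\mathcal D_\gamma$, we have $T^*\le u+\rho_\gamma(u)$ by definition, and $T^*\ge u-\rho_\gamma(u)$ by (12).

If the true function $f$ lies in $\Sigma_\gamma$, fix $u\in\mathcal D_\gamma$ within $1/n$ of $f$ on $[-2,3]^d$. Then $\|T^*-f\|_\infty\le\rho_\gamma(u)+1/n$ and $\|Z^u_{\lambda\beta}-Z_{\lambda\beta}\|_Q\le1/n$. By Lemma 1 and (10), both sums in $\rho_\gamma(u)$ have $p$th moment $o(\psi_\gamma^p)$. We conclude as after (8). ∎

## 7 Proofs of the lemmas and of the proposition

### Proof of Lemma 1

We omit the index $\beta$. Dirichlet's integral gives

$$\operatorname{vol}\Big\{\sum_i|x_i|^{\beta_i}\le1\Big\}=\frac{2^d\prod_i\Gamma(1+1/\beta_i)}{\Gamma(1+1/\bar\beta)}=\alpha\bar\beta.$$

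By scaling, $\operatorname{vol}\{\omega\le s\psi\}=\alpha\bar\beta Hs^{1/\bar\beta}$. Integrating over $s\in[0,1]$ against $\psi\,ds$ and against $2\psi^2(1-s)\,ds$, we get

$$\|g\|_1=\frac{\alpha\bar\beta^2}{\bar\beta+1}\,\psi H,\qquad \|g\|_2^2=\frac{2\alpha\bar\beta^3}{(\bar\beta+1)(2\bar\beta+1)}\,\psi^2H=\eta\|g\|_1.$$

Since $\psi^2H=\psi^{1/r}\prod_iL_i^{-1/\beta_i}$, definition (4) gives $\|g\|_2^2=\varepsilon^2q$. Finally,

$$\operatorname{Var}Z(x)=\varepsilon^2\frac{\|g\|_2^2}{\|g\|_1^2}=\frac{\eta^2}q,\qquad \int K\omega=\frac{\int g(\psi-g)}{\|g\|_1}=\psi-\eta.\qquad∎$$

### Proof of Lemma 2

We again omit $\beta$, and put $\nu=\min_i\beta_i$. The field

$$U(x)=\sqrt q\,Z(h_1x_1,\dots,h_dx_d)/\eta\tag{13}$$

has the law of $\int\phi(x-t)\,dW_t$, where $\phi$ is $(1-\sum_i|t_i|^{\beta_i})_+$ normalized in $L^2$. The function $\phi$ is $\nu$-Hölder with compact support. So $U(x)-U(y)$ has standard deviation at most $D|x-y|^\nu$, and we work with the continuous version of $U$.

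For $x\in[0,1)^d$, let $x^{(k)}$ be $x$ rounded down to $2^{-k}\mathbb Z^d$. Let $m$ be the least integer with $2^{m\nu}\ge q$, and write

$$U(x)=U(x^{(m)})+\sum_{k>m}\big(U(x^{(k)})-U(x^{(k-1)})\big).$$

As $x$ varies, the term of level $k$ ranges over $2^{kd}$ Gaussian variables. The maximum of $N$ variables has $L^q$ norm at most $N^{1/q}$ times the largest of their $L^q$ norms. Since $q\ge2d/\nu$,

$$\Big\|\sup_{[0,1)^d}|U|\Big\|_{L^q}\le\|\xi\|_{L^q}\Big(2^{md/q}+D\sum_{k>m}2^{kd/q-k\nu}\Big)\le\|\xi\|_{L^q}\,2^{md/q}(1+D/q).$$

Now $2^{md}\le Dq^{d/\nu}$, and $\mathbb E|\xi|^q\le D(q/e)^{q/2}=Dq^{q/2}n^{-a}$ by Stirling's formula. Covering $Q$ by at most $D/H$ boxes with sides $h_i$, we obtain

$$\mathbb E(\|Z\|_Q/\eta)^q\le Dq^{d/\nu}H^{-1}n^{-a}.$$

Since $q\ge p$, we have $X^p\le\eta^p(1+\delta/2)^{p-q}(\|Z\|_Q/\eta)^q$. Hence, by (7),

$$\mathbb EX^p\le D(\log n)^{d/\nu}e^{-c(\log\log n)^2}\psi_{\max}^p.$$

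The factor in front of $\psi_{\max}^p$ tends to zero faster than any power of $\log n$. ∎

### Proof of Proposition 1

Write $B=\{\gamma,\beta\}$ with $\gamma<\beta$, and take $f=0\in\Sigma_\beta$. Here $\bar\gamma=1/6$, $r_\gamma=1/8$, $r_\beta=1/5$ and $a_\gamma=9/10$. Let $q=q_\gamma$, let $U$ be the field (13) for $\gamma$, and put

$$z=\sqrt q\,(1+1/q),\qquad \kappa=(\log z)/z,\qquad p_n=1-\Phi(z)\asymp n^{-9/10}/z.$$

The box $\prod_i[0,1/h_i(\gamma)]$ contains $N\asymp H_\gamma^{-1}\kappa^{-3}$ points of $\kappa\mathbb Z^3$. Since $H_\gamma^{-1}\le Dn^{3/4}$, we have $Np_n\to0$.

The correlation function $\varrho$ of $U$ vanishes outside $[-2,2]^3$. Inside this cube, Plancherel's formula gives

$$1-\varrho(x)=(2\pi)^{-3}\int|\hat\phi(t)|^2(1-\cos\langle t,x\rangle)\,dt\ge c|x|^2,$$

because $|\hat\phi|$ is bounded below near $0$. For distinct grid points with $x-y\in[-2,2]^3$, the Gaussian tail bound for $U(x)+U(y)$ therefore gives

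$$\mathbb P\big(U(x)>z,\ U(y)>z\big)\le\exp\Big(-\frac{z^2}{1+\varrho(x-y)}\Big)\le e^{-z^2/2-c(\log z)^2}.$$

There are $O(Nz^3)$ such pairs, so these probabilities sum to $o(Np_n)$. The other pairs are independent and contribute at most $(Np_n)^2=o(Np_n)$. By Bonferroni's inequality, the event $F=\{\|Z_\gamma\|_\infty>(1+1/q)\eta_\gamma\}$ satisfies

$$\mathbb P(F)\ge\tfrac12Np_n\ge c\,H_\gamma^{-1}n^{-9/10}\frac{z^2}{(\log z)^3}.\tag{14}$$

The event $G=\{\|Z_\beta\|_\infty>\eta_\gamma/q\}$ implies $X_\beta>\eta_\gamma/(2q)$. So $\mathbb P(G)=o(\psi_\beta^2/\psi_\gamma^2)$ by Lemma 2 and Markov's inequality. On $F\setminus G$, the rule with $\tau_\gamma=\eta_\gamma$ selects $\gamma$, and the loss exceeds $\eta_\gamma$. By (7) and (14),

$$R_n(\tilde f)\ge\frac{\eta_\gamma^2}{\psi_\beta^2}\big(\mathbb P(F)-\mathbb P(G)\big)\ge c\,\frac{(\log n)^{1/10}}{(\log\log n)^3}-o(1)\to\infty.\qquad∎$$
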